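# Pausing Policies and Their Tight Guarantees for Collapsing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsing Bandits model a health worker who can visit $k$ of $N$ patients a day and learns a patient's state only by visiting. We ask how much of the best long-run intervention benefit a planner can guarantee for an arbitrary cohort. (i) We give a *pausing policy* that earns a fraction $\alpha_k$ of Whittle's relaxation bound on every Collapsing Bandit, where $1-\alpha_k\sim\sqrt{2/(\pi k)}$ is Erlang's loss probability for $k$ servers at load $k$. The fraction does not depend on the number of arms, their transition probabilities or their mixing times. It extends to monotone restless bandits whose relaxation has a threshold solution. (ii) We show that $\alpha_k$ is the best possible fraction for every $k$. (iii) We show that the Whittle index policy has no such guarantee, even as $N\to\infty$. Its worst-case ratio lies between $1/(20\kappa)$ and $1/\kappa$, where $\kappa$ bounds the factor by which a visit lowers the relapse probability of a reverse-threshold arm.

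## 1 Introduction

**Motivation.** Mate, Killian, Xu, Perrault and Tambe [8] introduced *Collapsing Bandits* to plan calls to tuberculosis patients. Each patient is either adhering to treatment or not. A call reveals the current state and improves the odds for the next day. They evaluate policies by *intervention benefit*, the adherence gained over calling nobody.

Their solution is the Whittle index policy. They give sufficient conditions for threshold policies to be optimal, deduce indexability, and compute the index quickly. The purpose of this theory is a performance guarantee, but indexability alone does not supply one. The theorem of Weber and Weiss [15] is asymptotic and also needs a global attractor. A real cohort is finite, its patients differ, and some change state very slowly.

We obtain a guarantee directly from the threshold structure. Define

$$\alpha_k=1-\frac{k^k/k!}{\sum_{j=0}^k k^j/j!}.\tag{1}$$

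Thus $\alpha_1=1/2$, $\alpha_{20}>0.84$ and $\alpha_{50}>0.89$. Our policy lets each arm follow its own threshold rule and pauses resting arms when the budget is full. It never interrupts a run of visits. The Whittle policy does interrupt such runs, and this can destroy nearly all of the benefit.

Our contributions are: (i) a policy with ratio $\alpha_k$ on all Collapsing Bandits and on a wider monotone class (Thms. 1 and 2), (ii) a proof that $\alpha_k$ is the exact worst-case ratio of the optimum to the relaxation (Thm. 4), and (iii) the worst-case ratio of the Whittle policy up to a constant factor (Thms. 3 and 5).

## 2 Restless Multi-Armed Bandits

A restless multi-armed bandit (RMAB) has $N$ arms, of which at most $k<N$ may be pulled each day. An arm has a state $x$ in a Borel subset of $\mathbb R$, a passive kernel $P^0$, an active kernel $P^1$, and a bounded reward $r(x)$ paid when it is pulled. Given the actions $a_n\in\{0,1\}$, arms move independently.

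For a process $Z_t$, write $\langle Z\rangle=\frac1T\sum_{t=1}^T\mathbb E Z_t$. A policy earns $R_n=\langle a_nr_n(x_n)\rangle$ from arm $n$, and $R=\sum_nR_n$ in total. Let $\mathrm{OPT}$ be the supremum of $\limsup_T R$ over policies. Constants in $O(1/T)$ may depend on the instance.

A *plan* for one arm is a probability law $\nu$ on state–action pairs whose passive and active parts satisfy

$$\nu^0P^0+\nu^1P^1=\nu^0+\nu^1.\tag{2}$$

Its *activity* $z(\nu)$ is the mass of $\nu^1$, and its value is $R(\nu)=\int r\,d\nu^1$. Whittle's relaxation [16] imposes the budget only on average:

$$\mathrm{REL}=\sup\Big\{\sum_nR(\nu_n):\sum_nz(\nu_n)\le k\Big\}.\tag{3}$$

Charging a price $\lambda$ per pull, which is equivalent to subsidizing rest, gives the single-arm equation

$$h+u(x)=\max\{P^0u(x),\ r(x)-\lambda+P^1u(x)\}.\tag{4}$$

The *Whittle index* $W(x)$ is the infimum of the prices at which resting attains the maximum. The Whittle policy pulls $k$ arms of largest index.

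**Related work.** Liu and Zhao [7] compute the index when transitions do not depend on actions, and bound its performance for identical arms. For that model and for their "monotone bandits", Guha, Munagala and Shi [3] obtain essentially half of the relaxation bound, also with multiple plays. They analyze a modified Whittle policy as well, and Step 2 of Appendix C uses their amortization. Ghosh et al. [2] show, with other kinds of arms, that indexability does not ensure good performance. Recent work studies indices for reset-type adherence models [11] and three-state collapsing arms [9].

For general heterogeneous arms, known error bounds are additive and depend on mixing parameters [10]. Multiplicative $1-O(1/\sqrt k)$ bounds are known for recharging arms, whose payoff depends only on the time since the last pull [12, 13].

Our policy combines several earlier ideas. Following virtual copies of the arms comes from Hong et al. [4]. Stopping customers to preserve a truncated product law is classical in queueing theory [5, 14]. The constant (1) appears for reusable resources in [6], and the maximum-entropy construction in Lemma 2 follows work on contention resolution [1]. The new link is that a resting arm can be paused without loss under any threshold plan, although its real state keeps moving.

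## 3 Collapsing Bandits

In a Collapsing Bandit (CoB), each arm has a hidden state, bad ($0$) or good ($1$). A pull reveals the state, which then moves according to $P^a$. A resting arm moves unobserved according to $P^p$. As in [8], all entries are positive and

$$P^p_{0,1}<P^p_{1,1},\qquad P^a_{0,1}<P^a_{1,1},\qquad \Delta_i:=P^a_{i,1}-P^p_{i,1}>0\quad(i=0,1).$$

A good arm pays $v>0$ per day. In [8], $v=1$. All parameters may differ between arms.

Call an arm *forward* if $\Delta_0\ge\Delta_1$ and *reverse* otherwise. Its *responsive* state is the one in which a pull helps more: bad for forward arms, good for reverse arms.

**Belief-State MDP Representation.** Let $x$ be the probability of the responsive state and $x^*$ its passive stationary value. Put $\eta=P^p_{0,1}+P^p_{1,0}$ and $\rho=1-\eta$. Resting maps $x$ to

$$\tau x=x^*+\rho(x-x^*).$$

A pull leads to belief $c_1$ with probability $x$, and to $c_0<c_1$ otherwise. Here $(c_0,c_1)$ is $(P^a_{1,0},P^a_{0,0})$ for forward arms and $(P^a_{0,1},P^a_{1,1})$ for reverse arms. Put $q=1-c_1$.

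The belief $\tau^{j-1}c_\omega$ has *age* $j$ on *chain* $\omega$. The state space $\mathcal B$ consists of the two chains and their limit $x^*$. Initial beliefs in $\mathcal B$ are arbitrary.

If $b_t$ is the belief that the arm is good and $b^*$ is its passive stationary value, then

$$\mathbb E[b_{t+1}-b^*\mid b_t,a_t]=\rho(b_t-b^*)+a_t\big((1-b_t)\Delta_0+b_t\Delta_1\big).$$

Averaging over time gives $v\langle b-b^*\rangle=\langle a\,r(x)\rangle+O(1/T)$, where

$$r(x)=r_0+r_1x,\qquad r_0=\frac{v\min(\Delta_0,\Delta_1)}\eta,\qquad r_1=\frac{v|\Delta_0-\Delta_1|}\eta.\tag{5}$$

So a CoB is an RMAB in the sense of Sec. 2, and $R$ is its unnormalized intervention benefit. Adherence that would have occurred anyway earns no credit in our ratios.

## 4 Collapsing Bandits: Threshold Plans and Performance Guarantees

**Definition 1 (Monotone arms).** An arm is *monotone* if $r$ is nondecreasing and both kernels are stochastically nondecreasing in the state. We also require a $\gamma>0$ such that, for all $x,y$, independent draws $x'\sim P^1(x,\cdot)$ and $y'\sim P^1(y,\cdot)$ satisfy $x'\ge y'$ with probability at least $\gamma$.

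The constant $\gamma$ serves only to forget the initial state. It affects only the $O(1/T)$ term.

**Definition 2 (Threshold plans).** A plan is a *threshold plan* if, for some $x_{th}$, $\nu^0$ is supported on $x\le x_{th}$ and $\nu^1$ on $x\ge x_{th}$.

**Theorem 1.** *Let the arms be monotone, and let $\nu_1,\dots,\nu_N$ be threshold plans of total activity at most $k$. Algorithm 1 pulls at most $k$ arms each day, and for every $n$,*
$$R_n\ge\alpha_kR(\nu_n)-O(1/T).$$

**The Pausing Policy.** The algorithm rests on two lemmas. Write $z_n=z(\nu_n)$, and discard arms with $z_n=0$.

**Lemma 1.** *For every threshold plan there is a kernel $\Gamma$ that never raises the state and satisfies $\nu^0P^0\Gamma=\nu^0$.*

**Lemma 2.** *If $\sum_nz_n\le k$, there are $p_n\le z_n$ such that independent Bernoulli$(p_n)$ variables, conditioned on their sum being at most $k$, have means $\alpha_kz_n$.*

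> **Algorithm 1: Pausing policy.** Each arm carries a virtual state $y_n$ and a flag $a_n$.
>
> 1. Let $\tilde\nu_n$ draw $(y_n,a_n)$ from $\nu_n$ with probability $p_n/z_n$, and otherwise mark the arm *off*, with flag $0$ forever.
> 2. Initialize from $\prod_n\tilde\nu_n$ conditioned on $\sum_na_n\le k$.
> 3. Each day, pull the arms with flag $1$ and observe the real transitions $x_n\to x_n'$. Then update the arms that are not off, one at a time:
>    - Draw $\hat y\sim P^{a_n}(y_n,\cdot)$. If $y_n\le x_n$, use the quantile coupling with the real transition, so that $\hat y\le x_n'$. Otherwise draw it independently.
>    - If $k$ other arms currently have flag $1$, **pause**: draw $y_n\sim\Gamma_n(\hat y,\cdot)$ and keep $a_n=0$.
>    - Otherwise set $y_n=\hat y$ and draw $a_n$ from $\nu_n(\cdot\mid y_n)$.

*Proof Sketch of Thm. 1.* Each update preserves the initial joint law, so arm $n$ is pulled with probability exactly $\alpha_kz_n$ every day. After a transient, its real state dominates its virtual state. Each pull then earns at least what the plan expects. The formal proofs for this section are in the appendices. ∎

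For a CoB the daily work is $O(N)$. A pause leaves the virtual belief unchanged. When $y\le x$, a responsive observation is passed to the virtual arm with probability $y/x$.

**Types of Optimal Policies.** To apply Thm. 1 we solve (4). If $r_1=0$, the belief is irrelevant, and we treat the arm as having one state with index $w^*:=r_0$. For $r_1>0$ and $\theta\ge0$, define

$$g(x,\theta)=\sup_{t\ge0}(\tau^tx-t\theta),\qquad g_\omega(\theta)=g(c_\omega,\theta),\qquad D=1-g_1+g_0,$$

$$s(\theta)=\frac{r_1}{D(\theta)},\qquad\Lambda(\theta)=r_0+s(\theta)\big(g_0(\theta)-\theta\big),\qquad w^*=\Lambda(0).\tag{6}$$

When $h=0$, Eq. (4) can have several solutions, and we take $u$ to be the optimal total profit. This recovers the average-reward index of [7] in their model.

**Lemma 3.** *Let $r_1>0$. Then $\Lambda$ is a decreasing bijection from $[0,\infty)$ to $(-\infty,w^*]$.*

*(a) For $\lambda=\Lambda(\theta)<w^*$, Eq. (4) is solved by $h=s\theta$ and $u(x)=s\,(g(x,\theta)-g_0(\theta))$. Resting is optimal iff $\tau x-x\ge\theta$, and pulling iff $\tau x-x\le\theta$.*

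*(b) For $\lambda\ge w^*$, it is solved by $h=0$ and $u=A^+$, where $A(x)=r(x)-\lambda+x(r(c_1)-\lambda)^+/q$. Resting is optimal iff $A(x)\le0$, and pulling iff $A(x)\ge0$.*

*Hence the arm is indexable, with the nondecreasing index*

$$W(x)=\begin{cases}\Lambda(\tau x-x)&x<x^*,\\ \max\{w^*,\,r(x/(q+x))\}&x\ge x^*.\end{cases}\tag{7}$$

**Theorem 2.** *In every CoB, $\mathrm{REL}\ge\mathrm{OPT}$, and $\mathrm{REL}$ is attained by threshold plans. With these plans, Algorithm 1 earns*
$$R\ge\alpha_k\,\mathrm{REL}-O(1/T).$$
*The same bound is achievable with exactly $k$ pulls per day.*

*Proof Sketch.* By duality, optimal plans use only actions that are optimal at one common price. Lemma 3 makes them threshold plans. ∎

**The Whittle Index Policy.** Define the *fragility* of a cohort by

$$\kappa=\max\Big\{1,\ \max_{\text{reverse arms}}P^p_{1,0}/P^a_{1,0}\Big\}.$$

**Theorem 3.** *In every CoB, the Whittle policy with any tie-breaking rule earns*
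$$R\ge\frac{\mathrm{REL}}{20\kappa}-O(1/T).$$

*Proof Sketch.* Value is lost when an arm just seen to be responsive is displaced. At each price level, the number of displaced arms equals the number of pulled arms that rose through that level while resting. Indices rise gradually, which limits how often this happens. Each displacement costs at most $\kappa$ per unit of price. ∎

## 5 Worst-Case Evaluation

We evaluate both policies analytically on synthetic domains. Weights are $v=1$ except in Thm. 5(c).

### 5.1 The Erlang Bound Is Exact

**Theorem 4.** *For every $k$ and $\varepsilon>0$ there is a CoB with identical arms and $\mathrm{OPT}\le(\alpha_k+\varepsilon)\mathrm{REL}$.*

*Proof.* Fix $N$, and let $\delta\to0$ in

$$P^p_{0,1}=\delta,\quad P^a_{0,1}=\delta+\delta^2,\quad P^p_{1,0}=\sqrt\delta,\quad P^a_{1,0}=q=N\delta/k.$$

Consider the plan that pulls at age $1$ after a good observation and at age $d=\lceil\delta^{-1/4}\rceil$ after a bad one. The latter pull finds a good arm with probability $x\sim d\delta$. In expectation, a cycle lasts $d+x/q$ days and uses $1+x/q$ pulls. Since $r(c_1)\to1$, both activity and value tend to $k/(N+k)$. Hence $\mathrm{REL}\ge Nk/(N+k)-o(1)$.

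Now take any policy, even one that sees all states. Let $\pi_j$ be the limiting fraction of days with $j$ good arms, along a subsequence attaining $\limsup R$. Upward and downward crossings between $j$ and $j+1$ have equal rates.

An upward crossing has probability at most $kq(1+o(1))$ from $j$, and $o(q)$ from below $j$. A downward crossing from $j+1$ has probability at least $(j+1)q(1-o(1))$. If $j\ge k$, some good arm rests, and this probability is at least $\sqrt\delta(1-o(1))$. Uniformly over policies,

$$(j+1)\pi_{j+1}\le k\pi_j+o(1)\quad(j<k),\qquad\pi_j=o(1)\quad(j>k).$$

Any limit of $\pi$ therefore lives on $\{0,\dots,k\}$ and has a nonincreasing ratio to the law proportional to $k^j/j!$. That law has mean $\alpha_kk$. The benefit is at most the mean number of good arms, so $\mathrm{OPT}\le\alpha_kk+o(1)$. Take $N$ large. ∎

### 5.2 Domains Where the Whittle Policy Fails

**Theorem 5.** *The long-run benefit of the Whittle policy can be as small as follows.*

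*(a) For every $\kappa>1$, $\varepsilon>0$ and $N\ge2k$: at most $(1/\kappa+\varepsilon)\mathrm{OPT}$, with identical arms of fragility at most $\kappa$, when ties go to the arm that has waited longest.*

*(b) For every $\varepsilon>0$: at most $\varepsilon\,\mathrm{OPT}$, with two fixed types and $k$ arms of each, for all $k$ and any tie-breaking rule, when all arms start at age $1$.*

*(c) For every $\kappa\ge10$: at most $(400\lceil\log_2\kappa\rceil^2/\kappa)\,\mathrm{OPT}$, with $k=1$, fragility at most $\kappa$ and weights in $[1/2,1]$, for any tie-breaking rule and initial state.*

Part (a) matches Thm. 3 up to the factor $20$. Part (b) shows that large cohorts do not help. Part (c) shows that better tie-breaking improves the worst case by at most a factor $O(\log^2\kappa)$.

*Proof.* Pulling a reverse arm daily yields $r(x_a)=v(x_a-x^*)$, where $x_a=c_0/(q+c_0)$. If $c_0\ge x^*$, this equals $w^*$, and (7) gives $W=w^*$ on $[x^*,c_0]$. We always have $W\le r(1)$.

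(a) Take $P^p_{0,1}=\delta^2$, $P^p_{1,1}=2\delta^2$, $P^a_{0,1}=\delta$ and $P^a_{1,0}=1/\kappa$. An arm that rested yesterday has $x\le2\delta^2$, so it ties with an arm just seen bad and wins the tie. After day 1, each new run of pulls thus starts at $x\le2\delta^2$ and ends at its first bad observation. It earns at most $r(2\delta^2)+2\delta^2\kappa=\delta+O(\delta^2)$ in expectation. At most $k$ runs start per day, whereas $\mathrm{OPT}\ge k(x_a-x^*)=k(\kappa\delta+O(\delta^2))$. Let $\delta\to0$.

(b) Take $\varepsilon$ small. Type B is forward, with $x^*=\varepsilon$, $\eta=\varepsilon/2$, $c_0=\eta\varepsilon/2$ and, provisionally, $c_1=c_0$. Its benefit is at most $\varepsilon$ under any policy. Its index increases with age to $2-\varepsilon/2$. Let $d$ be the first age at which the index is at least $1$.

Type A has $P^p_{0,1}=\delta$, $P^p_{1,1}=1/2$, $P^a_{0,1}=3\delta$ and $P^a_{1,0}=\delta^2$. Its indices lie in $[w^*,r(1)]\subset(0,1)$, and $w^*\to1$ as $\delta\to0$. Choose $\delta\le\varepsilon/(6d)$ so that this $w^*$ exceeds $1-\varepsilon$ and all B indices at ages below $d$. Then raise B's $c_1$ slightly. By continuity, on both chains B ranks below A before age $d$ and above A at age $d$.

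Every $d$ days, the B arms therefore take all $k$ pulls. Good spells of an A arm start at rate at most $3\delta$ and last at most $2d$ days on average, so its benefit is at most $\varepsilon$. The total is at most $2\varepsilon k$, while $\mathrm{OPT}\ge(1-\varepsilon)k$. Rescale $\varepsilon$.

(c) Put $J=\lceil\log_2\kappa\rceil$ and $m=10J$. Arm $j\in\{1,\dots,J\}$ is reverse, with

$$\eta=2^{1-j}/m,\quad x^*=2^{1-j}/\kappa,\quad c_0=2\eta x^*,\quad q=\eta/\kappa=x^*/m,\quad v=(1-5/m)^{J-j}.$$

Its value $r(1)=v(1-x^*-1/\kappa)$ is at most $1-5/m$ times that of arm $j+1$. On chain $0$ at age at least $2/\eta+1$, the increment $\theta=\tau x-x$ satisfies $\theta\le q$ and $g_0(\theta)\ge(1-3e^{-2})x^*\ge x^*/2$. Hence

$$r(1)-W(x)=r_1\frac{q+\theta}{q+g_0(\theta)}\le\frac4m\,r(1).$$

Indices on chain $1$ are larger. At such ages arm $j+1$ outranks arm $j$, so arm $j$ rests at least once in every $4/\eta+1$ days, where $\eta$ is its own parameter. Its fraction of good days is at most

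$$c_0\,\frac{4/\eta+1}{\eta(1-x^*)}\le\frac{10m}\kappa.$$

For arm $J$ the fraction is at most $c_0/q\le4/\kappa$. The total benefit is thus at most $100J^2/\kappa$. Always pulling arm $1$ earns at least $\frac12(\frac23-\frac1\kappa)\ge\frac14$. ∎

## 6 Conclusion

In the worst case, enforcing the daily budget in a Collapsing Bandit costs exactly Erlang's loss probability, and a simple pausing policy never loses more. The Whittle policy is within a constant factor on forward cohorts, but it can lose a factor of order $\kappa$ when visits mainly prevent relapse.

Our results concern average reward with known transition probabilities. We do not establish discounted analogues. Thm. 4 is tight against the relaxation and does not exclude better ratios against $\mathrm{OPT}$ itself.

## Appendix A: The Pausing Policy

**Proof of Lemma 1.** Let $U$ be an upper half-line. If $U\subseteq(x_{th},\infty)$, then $\nu^0P^0(U)\ge0=\nu^0(U)$. Otherwise $U\supseteq[x_{th},\infty)$, and (2) gives

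$$\nu^0P^0(U)-\nu^0(U)=z(\nu)-\nu^1P^1(U)\ge0.$$

So $\nu^0P^0$ stochastically dominates $\nu^0$, which has the same mass. Their quantile coupling defines $\Gamma$. ∎

**Proof of Lemma 2.** The vector $\alpha_kz$ is interior to the convex hull of the indicators of sets of size at most $k$. Therefore

$$\sum_n\alpha_kz_n\log w_n-\log\sum_{|S|\le k}\prod_{n\in S}w_n$$

has a maximizer $w\in(0,\infty)^N$. By the first-order conditions, the law $\Pr(S)\propto\prod_{n\in S}w_n$ on $|S|\le k$ has marginals $\alpha_kz_n$. It is the conditioned Bernoulli law with $p_n=w_n/(1+w_n)$. Moreover,

$$\alpha_kz_n=p_n\Pr(|S\setminus\{n\}|<k)\ge p_n\Pr(|S|<k).$$

It remains to show $\Pr(|S|=k)\le1-\alpha_k$, which is trivial with fewer than $k$ arms.

Let $\pi_j=\Pr(|S|=j)$, and let $\bar\pi_j\propto k^j/j!$ on $\{0,\dots,k\}$. Then $\bar\pi_k=1-\alpha_k$, and $\bar\pi$ has mean $\alpha_kk$. Since $\pi_j$ is proportional to the $j$-th elementary symmetric polynomial of $w$, Newton's inequalities make $j!\,\pi_j$ log-concave. So $\pi_j/\bar\pi_j$ is log-concave too.

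If $\pi_k>\bar\pi_k$, the set $\{j:\pi_j\ge\bar\pi_j\}$ is an interval ending at $k$. Then $\pi$ has mean greater than $\alpha_kk$. But its mean is $\alpha_k\sum_nz_n\le\alpha_kk$, a contradiction. ∎

**Proof of Theorem 1.** No update makes more than $k$ flags equal to $1$. Given the past, the draws $\hat y$ are independent across arms and have the stated laws. So the virtual system is a Markov chain composed of single-arm updates.

Let $\Pi$ be its initial law. Condition on all arms except $n$.

- If fewer than $k$ of them have flag $1$, arm $n$ has conditional law $\tilde\nu_n$. The ordinary update preserves this by (2).
- If $k$ of them have flag $1$, arm $n$ has law $\tilde\nu_n$ conditioned on flag $0$. The pause preserves this by Lemma 1.

Thus the virtual system has law $\Pi$ every day. By Lemma 2, arm $n$ is pulled with probability $\alpha_kz_n$. Given a pull, $y_n$ has law $\nu_n^1/z_n$. Hence $\langle a_nr_n(y_n)\rangle=\alpha_kR(\nu_n)$.

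Once $y_n\le x_n$ holds, the coupling and $\Gamma_n$ preserve it, so $r_n(x_n)\ge r_n(y_n)$ from then on. Each earlier pull establishes this order with probability at least $\gamma$. The expected total shortfall is therefore at most $(\sup r_n-\inf r_n)/\gamma$. ∎

## Appendix B: The Single-Arm Problem

**Proof of Lemma 3.** The function $g$ is continuous in $\theta$, and nondecreasing and $1$-Lipschitz in $x$. For $\theta>0$, its smallest maximizer $t_x$ is the first $t$ with $\rho^t(\tau x-x)\le\theta$. This is nonincreasing in $x$, and $\partial_\theta g=-t_x$ except at isolated points.

So for $x\ge c_0$, the difference $g(x,\theta)-g_0(\theta)$ is nonnegative and nondecreasing in $\theta$. Also $q+c_0\le D\le1$, and $s$ is nondecreasing. Since $t_{c_0}\ge t_{c_1}$ and $g_1<1$,

$$\Lambda'=-\frac{r_1}{D^2}\Big[(t_{c_0}+1)(1-g_1+\theta)+(t_{c_1}+1)(g_0-\theta)\Big]\le-\frac{r_1}D\le-r_1.$$

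This proves the first claim and shows that the inverse $\theta(\lambda)$ is Lipschitz.

(a) We have $u(c_0)=0$ and $r_1+u(c_1)=s$. The value of pulling in (4) is thus $r_0-\lambda+sx=s(x+\theta-g_0)$. Equation (4) reduces to the identity $g(x,\theta)=\max\{x,\,g(\tau x,\theta)-\theta\}$. Successive belief increments are $\rho^t(\tau x-x)$, which gives the stated optimal actions.

This is the only bounded solution with $u(c_0)=0$. Indeed, $h$ must be the optimal average profit, which is positive. Iterating (4) then gives

$$u(x)=\max_{t\ge0}\big[r_0-\lambda+(r_1+u(c_1))\tau^tx-(t+1)h\big],$$

and $u(c_0)=0$ determines $u(c_1)$.

(b) The function $A$ is strictly increasing. If $\lambda\ge r(c_1)$, then $A=r-\lambda\le0$ on $\mathcal B$, because $w^*=r(x^*)$ when $c_1\le x^*$. Otherwise $c_1>x^*$, and

$$A(x)=(1+x/q)\big(r(x/(q+x))-\lambda\big),\qquad w^*=r\Big(\frac{g_0(0)}{q+g_0(0)}\Big).$$

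In both cases $A\le0$ up to $g_0(0)=\max(c_0,x^*)$. So $u(c_0)=0$ and $u(c_1)=(r(c_1)-\lambda)^+/q$, and pulling has value $A(x)$. If $A(x)\le0$, then $u(\tau x)=0$. If $A(x)>0$, then $\tau x<x$ and $u(\tau x)<u(x)$. This verifies (4) and the optimal actions.

As a nonnegative solution, $u$ bounds the total profit of every policy. It is attained by never pulling, or by pulling until the first non-responsive observation. Formula (7) follows from (a) and (b). ∎

**Proof of Theorem 2.** Integrating (4) against a plan gives $R(\nu)-\lambda z(\nu)\le h(\lambda)$, with equality iff the plan almost surely uses optimal actions. Equality is attained in case (a) by the stationary law of the threshold policy, and in case (b) by resting at $x^*$.

The set of plans is convex and weakly compact, since $\mathcal B$ is compact and the kernels are weakly continuous. Never pulling is strictly feasible in (3). Lagrangian duality gives

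$$\mathrm{REL}=\min_{\lambda\ge0}\Big[k\lambda+\sum_nh_n(\lambda)\Big],\tag{8}$$

and optimal plans exist and are individually optimal at the minimizing price. By Lemma 3 they are threshold plans. (For one-state arms this is automatic.) Summing (4) along any policy and using (8) gives $\mathrm{OPT}\le\mathrm{REL}$.

CoB arms are monotone, with $\gamma=1-\max(c_1,x^*)$, so Thm. 1 applies.

To use exactly $k$ pulls, run the policy on shadow arms, copy its pulls to the real arms, and fill spare slots arbitrarily. By the constraints of Sec. 3, the probability of being good tomorrow increases with both state and action. Each shadow path can therefore be generated below the real path by independent thinning. At each real pull, the planner samples the unobserved path since the previous pull, conditional on its observations, and thins that path. By the Markov property, the sampled and true paths have the same joint law with the observations. So the real arms earn at least as much as the shadow arms in expectation. ∎

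## Appendix C: Proof of Theorem 3

Call an arm *rising* if $r_1>0$ and $c_0<x^*$, and *flat* otherwise. By (7), only a rising arm's index can increase while it rests, and in that case it stays below $w^*$. We use three facts.

**(F1)** $r_0+s(2c_0-\tau c_0)\ge0$ whenever $0\le s\le r_1/(q+c_0)$. Indeed $2c_0-\tau c_0\ge c_0-\tau(0)$, which is positive for reverse arms. For forward arms it equals $-\Delta_1$, and $q+c_0=\eta+\Delta_0-\Delta_1$ gives $s\le v/\eta$. In particular, all indices lie in $[0,r(1)]$.

**(F2)** $\eta(1-x^*)\le\kappa q$. The quantities $\eta(1-x^*)$ and $q$ are the passive and active probabilities of leaving the responsive state.

**(F3)** A flat arm has $W\ge w^*$, with equality on chain $0$. It also has $h(\lambda)=(w^*-\lambda)^+$ and $r\ge w^*/\kappa$ on $\mathcal B$. Only the last claim, for $r_1>0$, needs more than Lemma 3. Such an arm is reverse and has $x\ge x^*$ on $\mathcal B$. Direct calculation gives $r(x^*)=w^*(q+c_0)/\eta$, and $\eta=\eta(1-x^*)+\tau(0)\le\kappa(q+c_0)$.

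### Step 1: Choosing a price

Let $\mu_t$ be the largest index of a resting arm on day $t$. Call the day *$\lambda$-congested* if $\mu_t>\lambda$. Fix $T$, and choose a quantile $\ell\ge0$ with

$$f:=\langle\mathbf 1\{\mu>\ell\}\rangle\le\frac1{6\kappa}\le F:=\langle\mathbf 1\{\mu\ge\ell\}\rangle.$$

Below, $\lesssim$ and $\gtrsim$ hide only additive $O(1/T)$ terms, uniform in $\ell$. Put $h_n=h_n(\ell)$ and $\pi_n=\langle a_n\mathbf 1\{W_n\ge\ell\}\rangle$. Let $\mathcal F$ be the flat arms with $w^*\ge\ell$, and $\mathcal G$ the rising arms with $w^*>\ell$.

Let $m_n=\langle a_n\mathbf 1\{\mu\ge\ell\}\rangle$, so that $\sum_nm_n=kF$ and $m_n\le\min(\pi_n,F)$. An arm in $\mathcal F$ is pulled whenever $\mu<\ell$, so it has $\pi_n=m_n+1-F\ge m_n/F$. By (8),

$$\mathrm{REL}\le\sum_{n\in\mathcal F}(h_n+\ell\pi_n)+\sum_{n\notin\mathcal F}(h_n+6\kappa\ell\pi_n).\tag{9}$$

For $n\in\mathcal F$, (F3) gives $\kappa R_n\ge\pi_n(h_n+\ell)$. If $h_n>0$, then $\pi_n\ge1-f\ge5/6$. So its term in (9) is at most $\frac65\kappa R_n$.

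For $n\notin\mathcal F\cup\mathcal G$, we have $h_n=0$. After its first pull, $W\ge\ell$ occurs only on chain $1$, that is, after a responsive observation. Hence $\ell\pi_n\lesssim r(1)\langle ax\rangle\le R_n$, and its term is $\lesssim6\kappa R_n$.

It remains to bound the terms of $\mathcal G$ by $20\kappa\sum_{\mathcal G}R_n$.

### Step 2: Amortizing at price $\ell$

Fix an arm in $\mathcal G$, and let $\theta,s,h,u$ refer to price $\ell$. Write $\xi_j=\tau^{j-1}c_0$ and $\theta_j=\xi_{j+1}-\xi_j$. Let $d$ be the first age with $\theta_d<\theta$, equivalently $W(\xi_d)>\ell$. Any state of age at least $d$ has index above $\ell$.

Put $\xi_0=2\xi_1-\xi_2$ and $\varphi(j)=r_0+s\xi_j-jh$. This sequence is concave, $\varphi(0)\ge0$ by (F1), and $\varphi(d)=\ell$. So $\varphi(j)\ge\ell j/d$ for $j\le d$.

Let $x'$ denote the next state, and put $\sigma(x)=(x-\tau x)^+$. The amortized gain $a\,r(x)+\mathbb Eu(x')-u(x)$ is as follows.

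- Resting with $W\le\ell$ gains $h$.
- Resting with $W>\ell$ occurs only on $\ell$-congested days, and gains $s(\tau x-x)\ge-s\sigma(x)$.
- Pulling with $W\ge\ell$ gains $h+\ell$.
- Pulling with $W<\ell$, necessarily at an age $j<d$, gains $r_0+sx-u(x)$. This is nondecreasing in $x$. Since $x\ge\xi_j$ and $u(\xi_j)=(j-1)h$, it is at least $h+\varphi(j)\ge h+\ell j/d$.

Give the two kinds of pull credits $1$ and $j/d$, and let $C_n$ be the average credit per day. Then $C_n\ge\pi_n$. A pull at age $j$ has credit at least $\min(j,d)/d$, and each day after the first with age above $d$ follows an $\ell$-congested day. Hence $C_n\gtrsim(1-f)/d$. Telescoping gives

$$R_n\gtrsim(1-f)h_n+\ell C_n-L_n,\qquad L_n:=s\langle(1-a)\sigma(x)\rangle.\tag{10}$$

### Step 3: Indices rise gradually

For the same arm, let $x<x^*$, and suppose $\lambda_1:=\max\{\ell,W(x)\}<\lambda_2:=W(\tau x)$. We claim that

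$$E:=u_{\lambda_1}(\tau x)-u_{\lambda_2}(\tau x)\le3h+2\ell/d.\tag{11}$$

Put $\beta_i=\theta(\lambda_i)$, so $\rho\beta_1\le\beta_2<\beta_1\le\theta$. Choose $j\ge1$ with $\xi_j<\tau x\le\xi_{j+1}$, so $\theta_{j+1}\le\beta_2<\theta_j$. The function $u_\lambda$ is nondecreasing. It gains at most $h(\lambda)$ per resting step, with equality where resting is optimal. Thus

$$E\le jh(\lambda_1)-(j-1)h(\lambda_2).$$

We have $g_0(\beta_2)=\xi_{j+1}-j\beta_2$, $g_0(\beta_1)\ge\xi_{j+1}-j\beta_1$ and $g_1(\beta_2)\ge g_1(\beta_1)$. So $D(\beta_2)-D(\beta_1)\le j(\beta_1-\beta_2)$. Since $h(\lambda_i)=r_1\beta_i/D(\beta_i)$,

$$1-\frac{h(\lambda_2)}{h(\lambda_1)}\le\eta\Big(1+\frac{j\beta_2}{D(\beta_2)}\Big).$$

By Bernoulli's inequality,

$$D(\beta_2)\ge g_0(\beta_2)-c_0=\sum_{i=1}^j(\theta_i-\beta_2)\ge\beta_2\,\frac\eta\rho\,\frac{j(j-1)}2.$$

Combining these bounds gives $E\le h(\lambda_1)[1+(j-1)\eta+2\rho]=h(\lambda_1)[3+(j-3)\eta]$.

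Let $i=(j-d-1)^+$. If $i\ge1$, then $\beta_1\le\beta_2/\rho<\theta_{j-1}<\rho^i\theta$. So $h(\lambda_1)\le\rho^ih$ in all cases. Since $\rho^i(1+i\eta)\le1$, we obtain $E\le h[3+(d-2)\eta]$.

This proves (11) for $d\le2$. For $d\ge3$, use $s\theta_i-h\ge h\eta(d-1-i)$ for $1\le i<d$ to get

$$\ell\ge\varphi(d)-\varphi(0)=(s\theta_1-h)+\sum_{i=1}^{d-1}(s\theta_i-h)\ge h\eta\,\frac{(d-2)(d+1)}2.$$

Hence $h\eta(d-2)\le2\ell/d$, and (11) follows.

### Step 4: Counting displacements at each level

For an arm in $\mathcal G$ and $\ell<\lambda<w^*$, put

$$X_\lambda=-\partial_\lambda h,\qquad e_\lambda=-\partial_\lambda s,\qquad M_\lambda=-\partial_\lambda u_\lambda.$$

By Appendix B, the differentiated functions are locally Lipschitz, and these three quantities are nonnegative. Also $X_\lambda\ge e_\lambda\theta(\lambda)$, because $h=s\theta$. We ignore the countably many levels $\lambda$ that are index values or points of nondifferentiability.

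On a $\lambda$-congested day,

$$a+(1-a)e_\lambda\sigma(x)+\mathbb EM_\lambda(x')-M_\lambda(x)\le X_\lambda.\tag{12}$$

There are three cases. A pulled arm has $W>\lambda$, and differentiating (4) gives equality. For a resting arm with $W<\lambda$, the left side is $-X_\lambda$. For a resting arm with $W>\lambda$, it is $e_\lambda(\tau x-x)^+\le e_\lambda\theta(\lambda)$.

For any $\lambda>\ell$, a *spell* is a maximal run of $\lambda$-congested days. Its *incumbents* are the $k$ arms pulled on the day before it starts. A spell starting on day 1 has none. Any other arm becomes an *intruder* on the first day of the spell on which its index exceeds $\lambda$, and remains one until the spell ends.

An arm that becomes an intruder after day 1 rested the day before, with index at most $\lambda$. So it belongs to $\mathcal G$ and has $\lambda<w^*$. In a spell with incumbents, the number of resting incumbents always equals the number of pulled intruders.

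Let $I_\lambda$ indicate that the arm is an intruder at level $\lambda$, and define

$$Q_1=\sum_{\mathcal G}\int_\ell^{w^*}\langle I_\lambda a\rangle\,d\lambda,\qquad Q_2=\sum_{\mathcal G}\int_\ell^{w^*}\langle I_\lambda(1-a)e_\lambda\sigma(x)\rangle\,d\lambda.$$

The average number of resting incumbents, integrated over all $\lambda>\ell$, is at most $Q_1$.

The indicator $I_\lambda$ is known before the day's transitions. Multiply (12) by it and sum over days. Since $M_\lambda\ge0$, telescoping costs only $M_\lambda(x)$ on each day of entry.

Now integrate over $\lambda$. The right side contributes at most $f\int_\ell^{w^*}X_\lambda\,d\lambda=fh$. Entries occur only on $\ell$-congested days. On such a day after the first, the entry levels lie in the interval $[\lambda_1,\lambda_2)$ of Step 3, so (11) bounds their total cost. Day 1 costs $O(1)$. Therefore

$$Q_1+Q_2\lesssim f\sum_{\mathcal G}(4h_n+2\ell/d_n).\tag{13}$$

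### Step 5: Bounding the loss

Consider a resting arm in $\mathcal G$ with $\sigma(x)>0$, so that $x^*<x\le c_1$. Let $s_*=r_1/(q+x^*)$ be its slope $s$ at price $w^*$. Split its loss as

$$s\,\sigma(x)=\int_\ell^{w^*}e_\lambda\sigma(x)\,d\lambda+(1-x^*)s_*\sigma(x)+x^*s_*\sigma(x).$$

The day is $\lambda$-congested for every $\lambda<W(x)$, and $W(x)\ge w^*$.

*First term.* At any price $\lambda<w^*$, Eq. (4) at $c_1$ reads $sq=r(1)-\lambda-h$. So $e_\lambda=(1-X_\lambda)/q\le1/q$, and (F2) gives $e_\lambda\sigma(x)\le\kappa$. At each level, the arm is either an intruder, counted in $Q_2$, or a resting incumbent, costing at most $\kappa$.

*Second term.* Since $q+x\le1$, Eq. (7) gives

$$W(x)-w^*=\frac{s_*q(x-x^*)}{q+x}\ge s_*q(x-x^*).$$

By (F2), the term is at most $\kappa(W(x)-w^*)$. At each level in $(w^*,W(x))$, the arm is a resting incumbent unless the spell began on day 1.

In that exceptional case the arm has never been observed non-responsive, since its index would then have stayed below the level for the rest of the spell. The first such observation takes at most $1/q$ pulls in expectation, and $\sigma$ sums to at most $1$ over any resting stretch. So the exception costs $O(1)$ in total.

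*Third term.* It is at most $r_1\sigma(x)$. Apart from an initial one, each resting stretch with $\sigma>0$ follows a responsive observation. So its average is $\lesssim r_1\langle ax\rangle\le R_n$.

The first two terms use disjoint levels. Hence

$$\sum_{\mathcal G}L_n\lesssim\kappa Q_1+Q_2+\sum_{\mathcal G}R_n.$$

Combine this with (10), (13), $1/d_n\lesssim C_n/(1-f)$ and $\kappa f\le1/6$:

$$2\sum_{\mathcal G}R_n\gtrsim\sum_{\mathcal G}\Big[(1-f-4\kappa f)h_n+\Big(1-\frac{2\kappa f}{1-f}\Big)\ell C_n\Big]\ge\sum_{\mathcal G}\Big[\frac{h_n}6+\frac35\,\ell\pi_n\Big].$$

Multiplying by $10\kappa$ bounds the remaining terms of (9). Thus $\mathrm{REL}\lesssim20\kappa R$. ∎
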